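# On the Speed of Learning from Online Ratings When Tastes Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings come from customers who chose to buy, and correcting for this selection requires the distribution of tastes. We study Bayesian customers who see the entire history of purchases and grades but must infer that distribution together with quality. The model is smooth and finite dimensional, the prior is smooth, and the grade scale is finite. We assume that quality is confounded with tastes at any single purchase threshold and identified from any two.

We show that, almost surely, the error of customer $n$ is infinitely often at least of order $1/\log n$. Welfare losses after $N$ customers are infinitely often at least of order $N/\log^2N$. Under a nondegeneracy condition, these orders are sharp up to iterated logarithms whenever learning takes place, and learning follows a staircase. Once uncertainty falls to a level $\delta$, it stays there until roughly customer $e^{1/\delta}$ and then collapses. Only $\log^*N+O(1)$ collapses occur among the first $N$ customers. For uniform tastes and noise, binary grades, and a product prior, we prove that this happens with probability one. Vanishing random price changes reduce expected losses to $O(\sqrt N\log N)$.

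**Keywords:** online reviews • self-selection • social learning • Bayesian updating • speed of learning

## 1. Introduction

### 1.1. Motivation

A high rating may mean that a product is good. It may also mean that the people who bought it were predisposed to like it. Besbes and Scarsini (2018) show that customers can separate these explanations. Bayesian customers who read all reviews learn the quality. Customers who apply a simple correction to the mean review learn it as well, with welfare losses $O(\sqrt N)$.

Both results take the distribution of tastes as known, and the authors observe that quality could not be identified from the mean review without such knowledge. Yet a customer who does not know whether a new product is good is unlikely to know how devoted its audience is. This paper asks how much reviews convey when the selection bias must itself be learned.

### 1.2. Why Unknown Tastes Matter

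The right purchase threshold depends on the satisfaction of the marginal buyer, whereas reviews pool all buyers. One can isolate the marginal buyer by comparing periods with different thresholds. However, thresholds move only when beliefs move. The market must therefore generate, through its own changes of opinion, the variation from which it learns. It is not clear whether this process sustains itself, or at what speed.

### 1.3. Main Contributions

We keep the utility model and the full-history setting of Besbes and Scarsini (2018). We let grades take finitely many values and let the taste distribution depend on finitely many unknown parameters. Besides regularity, we assume that one threshold confounds quality with these parameters and that two thresholds identify all of them.

First, learning is at best logarithmic (Theorem 1). For every prior allowed by the regularity assumption, losses are infinitely often within a factor of order $\log^2N$ of linear. Linear is the order that Besbes and Scarsini obtain for customers who ignore selection altogether.

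Second, under a nondegeneracy condition, we describe the whole path of learning whenever learning takes place (Theorem 2). There are times $n_k$, with $\log n_{k+1}$ close to $\sqrt{n_k}$, such that the posterior standard deviation of quality stays close to $n_k^{-1/2}$ from $n_k$ to $n_{k+1}/4$. Thus there is no single rate of learning. At some dates the market is almost as well informed as if tastes were known, and at others it has the equivalent of about $\log^2n$ observations.

Third, we exhibit a market in which the staircase has probability one (Theorem 3). It has uniform tastes and noise, binary grades, and a product prior.

Finally, the slowness is not caused by a lack of information in reviews. Small random price changes restore a polynomial rate (Proposition 1).

### 1.4. Literature Review

In Banerjee (1992) and Bikhchandani et al. (1992), learning stops because actions cease to reflect signals. Smith and Sørensen (2000) show that heterogeneous preferences can produce confounded learning, and Vives (1993) obtains slow, but polynomial, learning from noisy aggregates. Frick et al. (2020) show that small misperceptions of the type distribution can destroy learning. Our customers have a correctly specified model.

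Bayesian learning from reviews is studied by Besbes and Scarsini (2018), Ifrach et al. (2019), Boursier et al. (2020), and Acemoglu et al. (2022). The last paper obtains exponential convergence for binary quality. In all of these models the taste distribution is known.

Mathematically, the closest work concerns incomplete learning in adaptive control. See Lai and Robbins (1982), Easley and Kiefer (1988), Harrison et al. (2012), Keskin and Zeevi (2018), and Slivkins et al. (2025). Kaji et al. (2026) study a Gaussian regression with an endogenous regressor. They show that learning is governed by the accumulated dispersion of actions, that the average action cannot move without adding to this dispersion, and that incorrect beliefs can persist. We use the same dispersion statistic. These papers are mainly about whether learning fails. We show that it is extremely slow even when it succeeds. To our knowledge, the logarithmic rate and the staircase are new.

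The remedy in Proposition 1 is the controlled-variance idea of den Boer and Zwart (2014) and Keskin and Zeevi (2014). The proofs use three classical devices: Hellinger affinities, the integration by parts behind the van Trees inequality (Gill and Levit 1995), and a smoothed form of Tanaka's formula.

### 1.5. Organization of the Paper

Section 2 presents the model. Section 3 gives the lower bound, and Section 4 describes the path of learning and the remedy. Section 5 lists open questions. Proofs are in the appendix.

## 2. The Model

### 2.1. Utility Model

The unknown state is $\omega=(Q,\gamma)$, drawn from a common prior density $\pi$ on a compact convex set $\Omega\subset\mathbb R^d$. Here $Q$ is quality and $\gamma$ describes the population. Customer $n$ receives
$$Y_n=Q+\Theta_n+\varepsilon_n$$
if she buys, and $\tau$ otherwise.

Given $\omega$, the pairs $(\Theta_n,\varepsilon_n)$ are i.i.d., the taste $\Theta_n$ has density $f_\gamma$, and $\mathbb E[\varepsilon_n\mid\Theta_n,\omega]=0$. Each customer knows her own taste before deciding. Tastes need not have mean zero.

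### 2.2. Information Structure and Purchasing Decisions

A buyer posts a grade $X_n\in\{1,\dots,r\}$, which is a function of $Y_n$ and possibly of $\gamma$. If she does not buy, $X_n=0$. Let $\mathscr F_n=\sigma(X_1,\dots,X_n)$. We write $\langle\phi\rangle_n$ and $\langle\phi;\psi\rangle_n$ for the posterior mean and covariance of functions of the state, given $\mathscr F_n$.

Customer $n+1$ observes $\mathscr F_n$ and her taste $\theta$, which is itself informative about $\gamma$. She buys if and only if
$$G_n(\theta):=\langle g(\cdot,\theta)\rangle_n\ge0,\qquad g(\omega,\theta):=(Q+\theta-\tau)f_\gamma(\theta).$$
Fix a compact interval $\mathcal C$ whose interior contains every possible value of the full-information threshold $c^*=\tau-Q$. Under Assumption 1 below, she buys when $\theta\ge c_n$, where $c_n$ is the unique zero of $G_n$ in $\mathcal C$. The market's estimate of quality is
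$$\hat q_n:=\tau-c_n=\frac{\langle Qf_\gamma(c_n)\rangle_n}{\langle f_\gamma(c_n)\rangle_n}.\tag{1}$$

We say that *learning takes place* if $\hat q_n\to Q$. The welfare loss is
$$\mathscr L(N):=\sum_{n<N}\int_{c^*}^{c_n}(Q+\theta-\tau)f_\gamma(\theta)\,d\theta\ \asymp\ \sum_{n<N}(c_n-c^*)^2,\tag{2}$$
where $\asymp$ denotes equality up to positive constant factors. Its expectation given $Q$ is the loss used by Besbes and Scarsini.

### 2.3. Assumptions

Let $p_x(\omega,c)$ be the probability of outcome $x$ at threshold $c$, and let $p=(p_1,\dots,p_r)$.

**Assumption 1 (Regularity).** *The functions $p_0,\dots,p_r$ and $f_\gamma(c)$ are positive and $C^\infty$ near $\Omega\times\mathcal C$, and $\partial_cg>0$ there. The prior density is $C^2$ on $\mathbb R^d$ and vanishes outside $\Omega$.*

**Assumption 2 (One threshold confounds).** *The matrix $\partial_\gamma p$ has rank $r$ on $\Omega\times\mathcal C$.*

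**Assumption 3 (Two thresholds identify).** *For some $\kappa_0>0$ and all $\omega,\omega',c,c'$,*
$$|p(\omega,c)-p(\omega',c)|^2+|p(\omega,c')-p(\omega',c')|^2\ge\kappa_0(c-c')^2|\omega-\omega'|^2.$$

Assumption 2 says that, at a fixed threshold, a change in the population can mimic a small change in quality.

**Example 1 (Normal tastes).** Tastes are normal with unknown mean $a$ and standard deviation $b$. The noise is independent and normal with known positive variance. There are $r\ge2$ grades, separated by cutpoints on $Y_n$. One cutpoint is known and the others are not. The set $\Omega$ is a box on which the cutpoints are strictly ordered, and $b$ is large enough that $\partial_cg>0$.

The parameter $a$ controls $p_0$. With $p_0$ fixed, raising $b$ stretches $\Theta-c$ among buyers and raises the share above the known cutpoint. Each remaining cutpoint controls its own cumulative share. This gives Assumption 2.

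The normal quantile of $p_0$ is the affine function $(c-a)/b$. Hence two thresholds determine $(a,b)$ with Lipschitz constant $O(1/|c-c'|)$. The cumulative shares then determine the other parameters in a Lipschitz way, which gives Assumption 3.

**Example 2 (Uniform tastes).** Tastes are uniform on $[\bar\theta-1/f,\bar\theta]$, with $\gamma=(\bar\theta,f)$ unknown. The noise is independent and uniform on $[-R,R]$. A buyer reports a like if $Y_n\ge\tau$ and a dislike otherwise.

Put $\mu=Q+\bar\theta/2$ and $\alpha=f\bar\theta$. Let $\Omega$ be a box in $(\mu,\bar\theta,f)$. Suppose that every taste support contains $\mathcal C$ in its interior and that $|Q+\Theta-\tau|<R$ throughout. Then
$$\mathbb P(\text{buy})=\alpha-fc,\qquad\mathbb P(\text{like}\mid\text{buy})=\frac12+\frac{\mu+c/2-\tau}{2R}.\tag{3}$$
Here $\partial_cg=f>0$, and Assumptions 2 and 3 follow from (3).

## 3. A Limit on the Speed of Learning

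**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then, almost surely,*
$$\limsup_{n\to\infty}\,(\log n)\,|\hat q_n-Q|>0\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{\log^2N}{N}\,\mathscr L(N)>0.$$
*Moreover, $\mathbb E\mathscr L(N)$ is not $O(N/\log^aN)$ for any $a>3$.*

The proof tracks the average threshold, the current deviation from it, and the accumulated dispersion:
$$\bar c_n=\frac1n\sum_{i<n}c_i,\qquad y_n=c_n-\bar c_n,\qquad V_n=\sum_{i<n}(c_i-\bar c_n)^2.$$

Here is the intuition. The effective sample size for quality is $V=V_n$, so the error is of order $V^{-1/2}$. The process $w_n=ny_n$ is almost a martingale, with steps of order at most $1+|w_n|/V$. Far from zero it cannot change sign, so its expected absolute value grows only while it is near zero. This limits $\mathbb E|y_n|$ to about $1/V$.

Since $\bar c_n$ moves by $y_n/(n+1)$ per customer, it travels about $(\log N)/V$ by time $N$. Correcting an error of size $V^{-1/2}$ therefore requires $\log N$ to be of order $\sqrt V$.

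**Discussion (slow learning versus cascades).** There is no cascade here. Every outcome has probability bounded away from zero, and customers keep updating. What they learn quickly is how the current mix of buyers rates the product. This does not tell them whether the marginal buyer should be buying.

## 4. The Path of Learning

### 4.1. Plateaus and Jumps

For a matching upper bound, new reviews must keep disturbing the threshold. Let $I(c)=\sum_{x=0}^r\nabla p_x\nabla p_x^{\top}/p_x$ be the Fisher information at $\omega$. Write $I,I',I''$ for its value and its first two derivatives in $c$ at $c^*$.

**Assumption 4 (Nondegeneracy).** *For $\pi$-almost every $\omega$, there is no pair $u\in\ker I$, $\lambda\in\mathbb R$ with $(I''+\lambda I')u=\nabla Q$.*

The condition does not depend on the coordinates. It excludes a solution of $d$ equations in $d-r+1$ unknowns, a system that is overdetermined when $r\ge2$.

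It holds in Example 2. In the coordinates $(\mu;\alpha,f)$, the matrix $I(c)$ is block diagonal with a positive $\mu$-block. So $u$ and $(I''+\lambda I')u$ have zero $\mu$-component, whereas $\partial Q/\partial\mu=1$.

Let $\sigma_n$ be the posterior standard deviation of $Q$. Let $\log^*N$ be the number of logarithms needed to bring $N$ below one.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Almost surely on the event that learning takes place, the following hold.*

(a) *We have $|\hat q_n-Q|=O\big((\log\log n)^3/\log n\big)$ and $\mathscr L(N)=O\big(N(\log\log N)^6/\log^2N\big)$.*

(b) *There are random times $n_1<n_2<\cdots$ such that*
$$\begin{aligned}\log n_{k+1}&\doteq\sqrt{n_k},\\ \sigma_n&\doteq1/\sqrt{n_k}&&\text{for }n_k\le n\le n_{k+1}/4,\\ \mathscr L(N)&\doteq N/n_k&&\text{for }n_k^2\le N\le n_{k+1}/4.\end{aligned}$$
*Here $\doteq$ means that the ratio of the two sides lies between $(\log n_k)^{-20}$ and $(\log n_k)^{20}$.*

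(c) *The number of indices $k$ with $n_k\le N$ is $\log^*N+O(1)$.*

During a plateau, the market collects an enormous sample at a slightly wrong threshold. Eventually a chance run of reviews moves the threshold far enough for the old sample to serve as a control group. Between customers $n_{k+1}/4$ and $n_{k+1}$, the standard deviation then falls from about $1/\log n$ to about $1/\sqrt n$. The resulting confidence makes the threshold much harder to move, and the next plateau is exponentially longer.

### 4.2. A Market That Always Learns

Theorem 2 is conditional on learning. In the next result the condition is always met.

**Theorem 3.** *In Example 2, take any prior that satisfies Assumption 1 and makes $\mu$ independent of $(\bar\theta,f)$. Then learning takes place almost surely. Consequently, all conclusions of Theorems 1 and 2 hold with probability one.*

Each like or dislike moves the estimate of $\mu$ by order $1/n$. The proof shows that these small shocks dislodge every incorrect threshold.

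### 4.3. Restoring Fast Learning

**Proposition 1.** *Suppose that Assumption 1 holds.*

(a) *If one threshold identifies the state, in the sense that $|p(\omega,c)-p(\omega',c)|\ge\kappa_0|\omega-\omega'|$ throughout, then $\mathbb E\mathscr L(N)=O(\log^2N)$.*

(b) *Suppose instead that Assumption 3 holds. Change the price for customer $n$ by $\pm\delta_0n^{-1/4}$ according to a public fair coin, without changing how $Y_n$ is graded. For small $\delta_0>0$, the expected loss (2), evaluated at the thresholds actually used, is $O(\sqrt N\log N)$.*

Part (a) covers both examples when $\gamma$ is known. In these examples, ignorance of the population thus moves losses from polylogarithmic to almost linear.

## 5. Extensions and Conclusions

**Learning with probability one.** We prove almost sure learning only in the setting of Theorem 3. Whether Assumptions 1–4 suffice in general remains open.

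**Richer reviews.** Our negative result rests on confounding. Real-valued reviews with a known noise law, or reviews that disclose the writer's taste, can remove it. Nonparametric uncertainty about tastes is also outside our theorems.

**Mixed populations.** Naïve customers, as in Section 4.3 of Besbes and Scarsini (2018), keep reacting to fluctuations of the mean rating. They may supply some of the variation that Bayesian customers lack. It would be interesting to know whether their presence restores a polynomial rate.

## Appendix. Proofs

**Preliminaries.** Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathscr F_n$, and $\Delta z_n=z_{n+1}-z_n$. The letter $C$ denotes deterministic positive constants. Constants in pathwise $O(\cdot)$ statements may depend on the path.

Direct calculation gives
$$\Delta\bar c_n=\frac{y_n}{n+1},\qquad\Delta V_n=\frac{n}{n+1}y_n^2,\qquad\Delta w_n=(n+1)\Delta c_n.\tag{A.1}$$
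By the Cauchy–Schwarz inequality,
$$\sum_{m\le n<N}\frac{|y_n|}{n+1}\le\sqrt{2V_N/m}.\tag{A.2}$$

By martingale convergence and equicontinuity, $G_n$ converges uniformly on $\mathcal C$. Its slope is bounded below, so $c_n$ converges. Hence $y_n\to0$ and $V_n/n\to0$. By (1), for every number $q$,
$$|\hat q_n-q|\le C\langle|Q-q|\rangle_n.\tag{A.3}$$

A nonnegative $C^2$ function with compact support satisfies $|\nabla\pi|^2\le C\pi$. So $\langle|\nabla\pi/\pi|^2\rangle_n$ is a nonnegative martingale, and it is almost surely bounded. Let $\ell$ be the log-likelihood at time $n$. For a smooth vector field $\xi$ and a Lipschitz function $\phi$, integration by parts gives
$$\langle\xi\cdot\nabla\phi\rangle_n=-\langle\phi\,(\xi\cdot\nabla\ell+W)\rangle_n,\qquad W=\operatorname{div}\xi+\xi\cdot\nabla\pi/\pi.\tag{A.4}$$
The case $\phi=1$ shows that the right side can be written as a covariance.

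Assumptions 1–3 are in force in Lemmas 1–4.

**Lemma 1.** *There is $\kappa>0$ such that, almost surely, $\langle\exp(\kappa V_n|\cdot-\omega|^2)\rangle_n\le n^{d+2}$ for all large $n$.*

**Proof.** Let $\Lambda=e^\ell$ and $M=\int\Lambda\pi$. Draw $\omega'$ from the posterior, independently of $\omega$ given the history. The triple $(\omega,\omega',\text{history})$ has density $\pi(\omega)\pi(\omega')\Lambda(\omega)\Lambda(\omega')/M$. Put
$$H=\sum_{i<n}\Big(1-\sum_x\sqrt{p_x(\omega,c_i)p_x(\omega',c_i)}\Big),\qquad D=\frac{\sqrt{\Lambda(\omega)\Lambda(\omega')}}{M}.$$
Since $ze^{1-z}\le1$, summing out $X_n,\dots,X_1$ in turn gives $\mathbb E[e^H/D]\le1$.

Because $\ell$ is $Cn$-Lipschitz, $\Lambda(\omega)/M$ is at most $C$ divided by the prior mass of the ball of radius $1/n$ about $\omega$. Partitioning $\Omega$ into at most $Cn^d$ cells of diameter below $1/n$ gives $\mathbb ED\le\mathbb E[\Lambda(\omega)/M]\le Cn^d$. By Cauchy–Schwarz,
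$$\mathbb Ee^{H/2}\le Cn^{d/2}.\tag{A.5}$$

Also $H\ge\frac18\sum_{i<n}|p(\omega,c_i)-p(\omega',c_i)|^2$. Summing Assumption 3 over all pairs $(c_i,c_j)$ gives $H\ge\kappa_0V_n|\omega-\omega'|^2/8$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

Split $\ell=\ell^0+\ell^1$, where $\ell^0=\sum_{i<n}\log p_{X_{i+1}}(\cdot,\bar c_n)$.

**Lemma 2.** *Fix the true state $\omega$. Let $h(x,c,c')$ be Lipschitz for $c\in\mathcal C$ and $c'$ in a compact subinterval, with $h(x,c',c')=0$. Almost surely, along the times at which $\bar c_n$ is in that subinterval,*
$$\sum_{i<n}\Big[h(X_{i+1},c_i,\bar c_n)-\sum_xp_x(\omega,c_i)h(x,c_i,\bar c_n)\Big]=O\big(\sqrt{V_n\log n}+\log n\big).$$
*Moreover, $\|\ell^1\|_{C^3(\Omega)}=O(V_n+\log n)$ almost surely.*

**Proof.** Replace $\bar c_n$ by a fixed $c'$ and call the sum $S(c')$. By Hoeffding's lemma, for some $K=K(\omega)$ and every $\lambda$,
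$$\mathbb E\Big[\exp\Big(\lambda S(c')-K\lambda^2\sum_{i<n}(c_i-c')^2\Big)\Bigm|\omega\Big]\le1.$$
Take a union bound over a grid of $c'$ with mesh $1/n$ and over $\lambda\in\{\pm1/n,\pm2/n,\dots,\pm1\}$. By Borel–Cantelli, all these exponents are eventually at most $4\log n$.

At the grid point nearest to $\bar c_n$, the sum of squares is at most $V_n+1$, and $S$ differs from $S(\bar c_n)$ by $O(1)$. Optimizing $\lambda$ proves the first claim.

By Taylor's formula in $c$,
$$\ell^1=\sum_xU_x\,\partial_c\log p_x(\cdot,\bar c_n)+O(V_n)\quad\text{in }C^3,\qquad U_x=\sum_{i<n}(c_i-\bar c_n)\mathbb 1\{X_{i+1}=x\}.$$
Since $\sum_{i<n}(c_i-\bar c_n)=0$, we have $\sum_{i<n}(c_i-\bar c_n)p_x(\omega,c_i)=O(V_n)$. The first claim now gives $U_x=O(V_n+\log n)$. ∎

Call $n\ge2$ *regular* if $V_n\ge(\log n)^{3/2}$. Put $\beta_n=1/n+|y_n|/V_n$.

**Lemma 3.** *Almost surely there is an integer $A\ge2$ such that, for all $n\ge A$:*

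(B1) *$\mathbb P_n(|Q-q|\le\rho)\le A\rho\sqrt{V_n+\log n}$ for all $q$ and all $\rho>0$.*

*For all regular $n\ge A$, moreover:*

(B2) *$\sigma_n^2\le A/V_n$.*

(B3) *$|\Delta c_n|\le A\beta_n$ for every value of $X_{n+1}$, and $|\mathbb E_n\Delta c_n|\le A\beta_n^2$.*

(B4) *If Assumption 4 holds, $\mathbb E_n(\Delta c_n)^2\ge\beta_n^2/A$.*

**Proof.** We drop the index $n$ on brackets and write $V=V_n$.

***Step* 1: (B1).** By Assumption 2, there is a vector field $\xi$ with $\xi\cdot\nabla Q=1$ and $\xi\cdot\nabla p(\cdot,\bar c_n)=0$. Using the Moore–Penrose inverse of $\partial_\gamma p$ makes it smooth, uniformly in $\bar c_n$.

Let $S=\xi\cdot\nabla\ell=\xi\cdot\nabla\ell^1$. Taking $\phi=S$ in (A.4) gives
$$\langle S^2\rangle\le2|\langle\xi\cdot\nabla S\rangle|+\langle W^2\rangle=O(V+\log n).$$
Now let $\phi$ be $Q-q$ truncated to $[-\rho,\rho]$. Then (A.4) gives $\mathbb P_n(|Q-q|\le\rho)\le\rho\langle|S+W|\rangle$, which proves (B1).

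***Step* 2: local coordinates.** We may assume that $\pi(\omega)>0$ and that there are infinitely many regular times. From now on $n$ runs through them. By Lemma 1, the posterior mass outside any fixed neighborhood of $\omega$ is $O(n^{-3})$. Thus the limit of the thresholds is $c^*$, by (A.3).

Put $\eta_j(\cdot,c)=\log(p_j/p_0)$ for $1\le j\le r$. By Assumption 2, we can choose $d-r$ of the original coordinates $z$, including $Q$, so that $\Phi_c=(\eta(\cdot,c),z)$ is a chart near $\omega$ for $c$ near $c^*$.

We work in the chart $\Phi_{\bar c_n}$, on a small fixed ball $B$ centered at $\Phi_{c^*}(\omega)$. The true state has coordinates $\vartheta^\circ$, which tend to the center. On $B$, the posterior density is proportional to $e^\ell\varrho$, with $\log\varrho$ bounded in $C^1$.

If $N_j$ counts the outcomes equal to $j$, then
$$\nabla\ell^0=\big((N_j-np_j(\cdot,\bar c_n))_{j=1}^r,\ 0\big).$$
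In this chart the Hessian of $\log p_x(\cdot,\bar c_n)$ equals minus the Fisher information, for every $x$. That matrix has a positive definite $\eta$-block and is zero elsewhere.

Express $I,I',I''$ in the limiting chart. Then $\ker I$ consists of the vectors with zero $\eta$-part. For such a vector $u$, differentiation gives
$$I'u=\big((\nabla\partial_cp)u,\ 0\big),\qquad u^\top I''u=2\sum_x\frac{(u\cdot\nabla\partial_cp_x)^2}{p_x}.\tag{A.6}$$
Both are nonzero when $u\ne0$. To see this, take $c=c^*$ in Assumption 3, let $\omega'\to\omega$ along $u$, and then let $c'\to c^*$.

***Step* 3: (B2).** Apply Lemma 2 to the Hessian of $\log p_x(\cdot,c)-\log p_x(\cdot,c')$ at the true state, computed in the chart $\Phi_{c'}$. With $I_n(c)$ the information in the current chart,
$$\nabla^2\ell^1(\vartheta^\circ)=-\sum_{i<n}\big(I_n(c_i)-I_n(\bar c_n)\big)+o(V)=-\tfrac V2I''+o(V).\tag{A.7}$$
The last equality uses $\sum_{i<n}|c_i-\bar c_n|^3=o(V)$, which holds because $c_i$ converges and $V\to\infty$.

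Now $n/V\to\infty$, the matrix $I''$ is positive definite on $\ker I$, and $\|\ell^1\|_{C^3}=O(V)$. Hence, after shrinking $B$, there is $\kappa'>0$ with $-\nabla^2\ell\succeq\kappa'V\,\mathrm{Id}$ on $B$ for all large $n$.

Multiplying a Gaussian density by a log-concave function and normalizing cannot increase the centered absolute moments, of order at least one, of a coordinate (Brascamp and Lieb 1976, Theorem 5.1). Since $\log\varrho$ is bounded, the posterior on $B$ has centered $k$th absolute moments $O(V^{-k/2})$ for $k=2,3$. This proves (B2).

***Step* 4: the effect of one observation.** Multiply the posterior by a smooth cutoff supported in $B$ and equal to one near its center, and normalize. This changes means and covariances of bounded functions by $O(n^{-3})$. In this step, brackets refer to the modified law, and $\Sigma$ is its covariance matrix.

Let $\phi=\phi_n$ be bounded in $C^2$, and set $u_n=V\Sigma\nabla\phi(\vartheta^\circ)=O(1)$. Taylor expansion about the mean, together with Step 3, gives
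$$V\langle\phi;\psi\rangle=u_n\cdot\nabla\psi(\vartheta^\circ)+o(\|\psi\|_{C^2}).\tag{A.8}$$

Integrate by parts against $\phi-\langle\phi\rangle$. The terms from $\varrho$ and from the cutoff are $O(V^{-1/2})$, so $\nabla\phi(\vartheta^\circ)=-\langle\phi;\nabla\ell\rangle+o(1)$. Using (A.7) and (A.8) with $\psi=\nabla\ell^1$, we obtain
$$n\big(\langle\phi;p(\cdot,\bar c_n)\rangle,\ 0\big)=\nabla\phi(\vartheta^\circ)-\tfrac12I''u_n+o(1).\tag{A.9}$$

In particular $V\langle\phi;p(\cdot,\bar c_n)\rangle\to0$. By (A.8), the $\eta$-part of $u_n$ tends to zero. Apply (A.8) to $p(\cdot,c_n)-p(\cdot,\bar c_n)$ and use (A.6). With $\lambda_n=ny_n/V$,
$$n\big(\langle\phi;p(\cdot,c_n)\rangle,\ 0\big)=\nabla\phi(\vartheta^\circ)-\tfrac12I''u_n+\lambda_nI'u_n+o(1+|\lambda_n|).\tag{A.10}$$
Since $1+|\lambda_n|=n\beta_n$, it follows that $\langle\phi;p(\cdot,c_n)\rangle=O(\beta_n)$.

***Step* 5: (B3) and (B4).** By Bayes' rule, outcome $x$ changes the posterior mean of $\phi$ by $\langle\phi;p_x(\cdot,c_n)\rangle/\langle p_x(\cdot,c_n)\rangle$. Take $\phi=g(\cdot,c_n)$ and then $\phi=\partial_cg(\cdot,c_n)$. Both $G_{n+1}(c_n)$ and $G'_{n+1}(c_n)-G'_n(c_n)$ are then $O(\beta_n)$. By the mean value theorem,
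$$|\Delta c_n|\asymp|G_{n+1}(c_n)|,\qquad\Delta c_n=-\frac{G_{n+1}(c_n)}{G_n'(c_n)}+O(\beta_n^2).$$
As $\mathbb E_nG_{n+1}(c_n)=0$, this proves (B3).

Suppose that (B4) holds for no $A$. Take $\phi=g(\cdot,c_n)$, so that $\nabla\phi(\vartheta^\circ)\to f_\gamma(c^*)\nabla Q$. Along a subsequence, the left side of (A.10) is $o(1+|\lambda_n|)$, while $u_n\to u\in\ker I$ and $\lambda_n\to\lambda\in[-\infty,\infty]$.

The $Q$-component of (A.9) shows that $u\ne0$. Hence $I'u\ne0$, and (A.10) forces $\lambda$ to be finite. But then $f_\gamma(c^*)\nabla Q=(\frac12I''-\lambda I')u$, contrary to Assumption 4. ∎

**Localization.** Each of (B1)–(B4) is an $\mathscr F_n$-measurable statement. Let $\zeta_A$ be the first $n\ge A$ at which an applicable one fails. By Lemma 3, it suffices to prove Theorems 1 and 2 on $\{\zeta_A=\infty\}$ for each fixed $A$. Constants $C$ may now depend on $A$.

For $V>0$, define
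$$\Psi(w)=\int_0^w\arctan(v/V)\,dv.$$
Then $\Psi''(w)=V/(V^2+w^2)$ and $\Psi(w)\asymp\min(w^2/V,|w|)$, with $\Psi(w)\le2|w|$. Summation by parts gives, for $T\ge t$,
$$\sum_{t\le n<T}\frac{\Delta\Psi(w_n)}{n+1}\le2|y_T|+2\sum_{t\le n<T}\frac{|y_n|}{n+1}.\tag{A.11}$$

**Lemma 4.** *Let $t\ge A$ be a stopping time, and work on $\{t<\infty\}$. Let $V$ be $\mathscr F_t$-measurable with $4A\le V\le V_t$. Let $\zeta$ be the first $n\ge t$ that is irregular or at least $\zeta_A$.*

(a) *We have $\sum_{n\ge t}\beta_n^2\le C/V$.*

(b) *For $\mathscr F_t$-measurable integers $N\ge m\ge t$,*
$$\mathbb E_t\sum_{m\le n<N\wedge\zeta}|\Delta\bar c_n|\le C\Big(\frac{t|y_t|}{m}+\frac1{\sqrt m}+\frac{\log N}{V}\Big).$$

(c) *Under Assumption 4, if $t\le n<\zeta$ and $V_n\le2V$, then $\mathbb E_n\Delta\Psi(w_n)\ge1/(CV)-Cn\beta_n^2$.*

**Proof.** By (A.1), $y_n^2/V_n^2\le C(1/V_n-1/V_{n+1})$. Together with $V\le Ct$, this gives (a).

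For $t\le n<\zeta$, (B3) gives
$$|\Delta w_n|\le\frac{2A}{V}(V+|w_n|)\le\frac12(V+|w_n|).$$
Thus $\Psi''\asymp V/(V+|w_n|)^2$ along the step. In Taylor's formula for $\mathbb E_n\Delta\Psi(w_n)$, the first-order term has absolute value at most $Cn\beta_n^2$. The second-order term is at most $C/V$. Under the conditions of (c), it is at least $1/(CV)$ by (B4). This proves (c).

Summing the upper bound and using (a) gives $\mathbb E_t\Psi(w_{n\wedge\zeta})\le\Psi(w_t)+Cn/V$. Since $|w|\asymp\Psi(w)+\sqrt{V\Psi(w)}$, Jensen's inequality yields
$$\mathbb E_t|w_{n\wedge\zeta}|\le C\big(|w_t|+\sqrt n+n/V\big).$$
Divide by $n(n+1)$ and sum to obtain (b). ∎

**Proof of Theorem 1.** We show that
$$\limsup_n\,(\log n)|\bar c_n-c^*|>0\quad\text{almost surely}.\tag{A.12}$$
Fix $\epsilon\in(0,1)$ and a large integer $m$. Let $t$ be the first $n\ge m$ at which
$$\text{(i) }\ V_n\le\epsilon^{-4}\log^2n\qquad\text{or}\qquad\text{(ii) }\ |y_n|+n^{-1/2}\le\epsilon^2V_n^{-1/2}.$$

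***Step* 1: $t$ is finite on $\{\zeta_A=\infty\}$.** Consider the event $\{t=\zeta_A=\infty\}$. On it, all large $n$ are regular. Since $V_n/n\to0$, eventually $|y_n|\ge\epsilon^2/(2\sqrt{V_n})$. Hence $|w_n|\to\infty$ and $\beta_n/|y_n|\to0$.

By (B3), eventually no outcome can change the sign of $w_n$. Therefore, for all large $n$,
$$\mathbb E_n|w_{n+1}|\le\big(1+2A\beta_n^2/|y_n|\big)|w_n|.$$
Moreover, $\beta_n^2/|y_n|=O(\sqrt{V_n}/n^2+y_n^2/V_n^{3/2})$, which is summable by (A.1).

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_nz_{n+1}\le(1+a_n)z_n+e_n$, then $z_n$ has a finite limit almost surely on $\{\sum(a_n+e_n)<\infty\}$. Take $z_n=|w_n|$ and $a_n=2A\beta_n^2/|y_n|$, or $a_n=0$ where this is undefined. Let $e_n$ be the least admissible value. On our event $e_n$ is eventually zero, so $|w_n|$ has a finite limit. The event is therefore null.

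***Step* 2: the error at time $t$ persists.** Work on $\{t<\zeta_A\}$ and put $\rho=\epsilon(V_t+\log t)^{-1/2}$. By (B1),
$$\mathbb P_t(|\bar c_t-c^*|\le2\rho)\le2A\epsilon.$$

If (i) holds, set $N=t$. Otherwise set $N=\lfloor\exp(\epsilon^2\sqrt{V_t})\rfloor\ge t$. In the second case all times in $[t,N]$ are regular. By (ii) and Lemma 4(b), the expected movement of $\bar c$ from $t$ to $N\wedge\zeta_A$ is at most $C\epsilon^2/\sqrt{V_t}$. So this movement exceeds $\rho$ with probability at most $C\epsilon$.

In both cases $\rho\log N\ge\epsilon^3/3$. Hence
$$\mathbb P\Big(\zeta_A=\infty,\ \sup_{n\ge m}(\log n)|\bar c_n-c^*|<\epsilon^3/3\Big)\le C\epsilon.$$
Letting $m\to\infty$ and then $\epsilon\to0$ proves (A.12).

***Step* 3: conclusion.** If $c_n-c^*=o(1/\log n)$, the same holds for its averages, contrary to (A.12). The bound on losses follows from $\mathscr L(N)\ge N(\bar c_N-c^*)^2/C$.

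Finally, suppose that $\mathbb E\mathscr L(N)=O(N/\log^aN)$ with $a>3$. Then $\sum_kk^22^{-k}\mathscr L(2^k)<\infty$ almost surely. By monotonicity, $\mathscr L(N)=o(N/\log^2N)$, a contradiction. ∎

**Proof of Theorem 2.** The probability estimates below do not condition on learning. We draw their pathwise consequences on the event that learning takes place and $\zeta_A=\infty$.

***Step* 1: $V_n\ge n/\log^5n$ infinitely often.** Otherwise, (A.2) on dyadic blocks would give $|\bar c_n-c^*|=O((\log n)^{-3/2})$, contrary to (A.12). In particular, every $T_j=\min\{n:V_n\ge2^j\}$ is finite.

***Step* 2: plateaus are not too long.** Let $j$ be large, put $V=2^j$, and suppose that $\log T_j\le V^{0.6}$. Let $t$ be the first $n\ge\max(T_j,V^2)$ with $|y_n|\le V^{-1/2}$ or $n\ge T_{j+1}$. Each step with $|y_n|>V^{-1/2}$ adds at least $1/(2V)$ to $V_n$, so $t\le T_j+3V^2$.

Put $N=\lceil t\exp(j^2\sqrt V)\rceil$ and $T=\max\{t,\min(N,T_{j+1},\zeta_A)\}$. All times in $[t,N]$ are regular. If $T>t$, then:

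- $|y_t|\le V^{-1/2}$;
- $\sum_{t\le n<T}|y_n|/(n+1)\le CV^{-1/2}$, by (A.2);
- $\mathbb E_t|c_T-c_t|\le CV^{-1/2}$, by (B3) and Lemma 4(a).

Thus $\mathbb E_t|y_T|\le CV^{-1/2}$. Lemma 4(a,c) and (A.11) now give
$$\mathbb E_t\sum_{t\le n<T}\frac1{n+1}\le C\sqrt V,$$
so $\mathbb P_t(T=N)\le C/j^2$. By Borel–Cantelli, for all large $j$,
$$\log T_j\le2^{0.6j}\quad\Longrightarrow\quad\log T_{j+1}\le\log T_j+2j^22^{j/2}.$$

Step 1 supplies arbitrarily large $j$ with $T_j\le4^j$. By induction, $\log T_j\le10j^22^{j/2}$ for all large $j$. Consequently, for all large $n$,
$$\log n\le C\sqrt{V_n}\log^2V_n.\tag{A.13}$$
All large $n$ are therefore regular, and (B1) and (B2) give $\sigma_n\asymp V_n^{-1/2}$.

***Step* 3: accuracy.** Suppose that $j$ is large and that $T_j<\zeta_A$ is regular. Put $q=\mathbb E_{T_j}Q$. By (A.3),
$$|c_n-c^*|\le|Q-q|+C\,\mathbb E_n|Q-q|.$$
By Doob's inequality and (B2), the supremum over $n\ge T_j$ exceeds $j2^{-j/2}$ with probability at most $C/j^2$. Hence, for all large $n$,
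$$|c_n-c^*|\le CV_n^{-1/2}\log V_n.\tag{A.14}$$
Together with (A.13) and (2), this proves (a).

***Step* 4: plateaus are not too short.** Let $t$ be a power of two and $L=\log t$. Call $t$ *high* if $V_t\ge t/L^6$. By Step 1, there are infinitely many high times. Put
$$N=\lfloor\exp(\sqrt t/L^{15})\rfloor,\qquad\delta=t^{-1/2}L^{-7}.$$

For large high $t$, all times in $[t,N]$ are regular. Apply Lemma 4(b) with $V=V_t$ and $m=t^2$, and apply (B1) at time $t^2$. The probability that $t$ is high, $\zeta_A=\infty$, and one of the inequalities
$$\sum_{t^2\le n<N}|\Delta\bar c_n|\le\delta,\qquad|\bar c_{t^2}-c^*|\ge L^{-2}(V_{t^2}+2L)^{-1/2}$$
fails is at most $C/L^2$. This is summable over powers of two, so both inequalities hold at all large high times.

By (A.14), for $n\ge t$,
$$V_n\le\sum_{i<n}(c_i-c^*)^2\le Ct+CnL^8/t.\tag{A.15}$$
Thus $V_{t^2}\le CtL^8$, and $|\bar c_{t^2}-c^*|\ge2\delta$ for large $t$. We conclude that
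$$|\bar c_n-c^*|\ge\delta\qquad\text{for }t^2\le n\le N.\tag{A.16}$$

***Step* 5: the jump.** Let $s$ be the first time with $V_s\ge tL^{18}$. By (A.14), $|c_n-c^*|\le C\delta/L$ for all $n\ge s$. If $s\le N/t$, then $|\bar c_N-c^*|\le C/t+C\delta/L<\delta$, contrary to (A.16). So $s>N/t$. With (A.13), this gives
$$\frac{\sqrt t}{2L^{15}}\le\log s\le C\sqrt t\,L^{11}.\tag{A.17}$$

By (A.2), $\bar c$ moves by $o(\delta)$ between $\lfloor N/t\rfloor$ and $s$. Hence $|\bar c_n-c^*|\ge\delta/2$ for $t^2\le n\le s$. The averages of the first $s$ thresholds and of the next $s$ therefore differ by at least $\delta/4$, which implies
$$V_{2s}\ge s\delta^2/32.$$
Let $t'$ be the power of two in $[2s,4s)$. Then $V_{t'}\ge t'/(128\,tL^{14})$, so $t'$ is high by (A.17).

Start from a large high time $n_1$ and iterate $t\mapsto t'$. The first relation in (b) follows from (A.17). The second holds because $tL^{-6}\le V_n\le tL^{18}$ for $t\le n\le t'/4$. The third follows from (2), (A.15), and $|\bar c_n-c^*|\ge\delta/2$.

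Finally, $n_{k+1}\le e^{n_k}$ and $n_{k+1}^{1/4}\ge\exp(n_k^{1/4})$ for large $k$. Thus $\log^*n_k=k+O(1)$, which gives (c). ∎

**Proof of Theorem 3.** By (3), the likelihood factors. So $\mu$ and $(\alpha,f)$ stay independent under every posterior, and
$$c_n=\tau-\langle\mu\rangle_n+\frac{\langle\alpha\rangle_n}{2\langle f\rangle_n}.\tag{A.18}$$

***Step* 1: unbounded dispersion implies learning.** Almost surely the number of purchases is of order $n$, so $-\partial_\mu^2\ell\asymp n$. Equation (A.4) with $\xi=\partial_\mu$ and $\phi=\mu$ gives
$$1=-\langle\mu;\partial_\mu\ell\rangle_n+O\big(\langle\mu;\mu\rangle_n^{1/2}\big).$$
It follows that $\langle\mu;\mu\rangle_n\asymp1/n$.

In the variables $(\alpha,f)$, minus the Hessian of $\ell$ dominates $\sum_{i<n}(1,-c_i)^\top(1,-c_i)$. This matrix has determinant $nV_n$ and trace at most $Cn$, so its least eigenvalue is at least $V_n/C$. The domain of $(\alpha,f)$ is convex. Writing covariances with two independent posterior draws and using (A.4), we get
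$$\frac{V_n}{C}\big(\langle\alpha;\alpha\rangle_n+\langle f;f\rangle_n\big)\le-\langle\alpha;\partial_\alpha\ell\rangle_n-\langle f;\partial_f\ell\rangle_n=O(1).$$
So $V_n\to\infty$ implies $\sigma_n\to0$. On $\{\sigma_n\to0\}$ we have $Q=\mathbb E[Q\mid\mathscr F_\infty]$ almost surely, and (A.3) gives learning.

***Step* 2: dynamics when learning fails.** On the failure event, $V_n$ is therefore bounded. Put $P=\alpha-f\bar c_n$ and $\xi=P(1-P)\partial_\alpha$. Then $\xi\cdot\nabla\ell^0$ is the number of purchases minus $nP$. By (A.4) and Lemma 2,
$$\langle\phi;P\rangle_n=O(\log n/n)\qquad\text{for }\phi\text{ bounded in }C^1.$$
In particular $\langle P;P\rangle_n\to0$. The limit of $\langle f;f\rangle_n$ must be positive, since otherwise $\sigma_n\to0$.

Write $g=g(\cdot,c_n)=(\mu+c_n-\tau)f-\alpha/2$. By (A.18),
$$\langle g;f\rangle_n=\frac{\langle P\rangle_n}{2\langle f\rangle_n}\langle f;f\rangle_n+o(1),$$
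which has a positive limit. The current purchase probability is $P-y_nf$, and its covariance with $g$ is $-y_n\langle g;f\rangle_n+O(\log n/n)$.

By Bayes' rule, the last term of (A.18) changes by an amount of the exact order of this covariance, and the change depends only on whether the customer buys. The term $\langle\mu\rangle_n$ is unchanged by a nonpurchase. Its values after a like and after a dislike differ by order $1/n$.

Consequently, on the failure event there is an integer $A$ such that, for all $n\ge A$,
$$V_n\le A,\qquad\frac1A\Big(\frac1n+\frac{|y_n|}{\log n}\Big)\le\max_{X_{n+1}}|\Delta c_n|\le A\Big(|y_n|+\frac{\log n}{n}\Big).\tag{A.19}$$
For the lower bound, use a nonpurchase when $|y_n|$ exceeds a large multiple of $\log n/n$, and the two grades otherwise.

***Step* 3: (A.19) cannot hold forever.** Let $\tilde{\mathbb P}$ have density $f/\mathbb Ef$ with respect to $\mathbb P$. The two measures are equivalent. By (1), $c_n$ is a $\tilde{\mathbb P}$-martingale, and hence so is $w_n$. Outcome probabilities under $\tilde{\mathbb P}$ are still bounded below.

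Fix $A$ and let $\zeta$ be the first $n\ge A$ at which (A.19) fails. For large $t$, use $\Psi$ with $V=\log t$, and put $T=\max\{t,\min(t^2,\zeta)\}$. For $t\le n<T$,
$$|\Delta w_n|\le C(V+|w_n|),\qquad\tilde{\mathbb E}_n(\Delta w_n)^2\ge\frac{(V+|w_n|)^2}{CV^2}.$$
Along the step, $\Psi''\ge V/(C(V+|w_n|)^2)$. Thus $\tilde{\mathbb E}_n\Delta\Psi(w_n)\ge1/(C\log t)$. Since $\sum_{t\le n<t^2}1/(n+1)\ge(\log t)/2$, inequalities (A.11) and (A.2) yield
$$\tilde{\mathbb P}(\zeta=\infty)\le C\,\tilde{\mathbb E}\sup_{n\ge t}|y_n|+C/\sqrt t.$$
The right side tends to zero by bounded convergence. This holds for every $A$, so the failure event is null. ∎

**Proof of Proposition 1.** Inequality (A.5) uses neither Assumption 2 nor Assumption 3. With Jensen's inequality it gives $\mathbb EH\le C\log n$. By (A.3), $\mathbb E(c_n-c^*)^2\le C\,\mathbb E|\omega-\omega'|^2$.

(a) Here $H\ge n|\omega-\omega'|^2/C$. So $\mathbb E(c_n-c^*)^2\le C\log n/n$, and we sum over $n$.

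(b) Let $c_n$ still denote the zero of $G_n$. For small $\delta_0$, the two possible thresholds $c_n^\pm$ are the unique solutions in $\mathcal C$ of
$$G_n(c)=\pm\delta_0(n+1)^{-1/4}\langle f_\gamma(c)\rangle_n.$$
They lie on opposite sides of $c_n$, at distances of order $n^{-1/4}$.

Treat the coin as part of the outcome. The proof of (A.5) is unchanged, and Assumption 3 gives
$$H\ge\frac{\kappa_0}{16}\sum_{i<n}(c_i^+-c_i^-)^2|\omega-\omega'|^2\ge\frac{\sqrt n}{C}|\omega-\omega'|^2.$$
Hence $\mathbb E(c_n^\pm-c^*)^2\le C\log n/\sqrt n$, and we sum over $n$. ∎
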